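# Testing Stationarity of the Optimal Policy under Arbitrarily Changing Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with $N$ subjects followed in parallel over $T$ periods, where the rewards and transitions may be replaced arbitrarily in every period. We construct a test of the hypothesis that the optimal policy stays the same. For finite Markov decision processes, its level is guaranteed in finite samples without uniqueness, margin, mixing or coverage conditions. The main tool is an adaptive design that evaluates all policies on all time windows at once, although no period can be learned by itself and the periods need not share a model. With $S$ states, $A$ actions and horizon $H$, the test detects every alternative in which $L$ policy changes improve the average value by $\widetilde O(SAH/N+LSH/T)$. This rate is minimax optimal up to logarithmic factors when $S$ and $H$ are at least polylogarithmic in $NT$. We also obtain a change point estimator, an online algorithm with regret of the same order, and a model-free extension to general state spaces.

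## 1 Introduction

In many applications of reinforcement learning (RL), a cohort is treated simultaneously while its environment keeps moving. In mobile health, for instance, work schedules, seasons and habituation all affect how participants respond to a prompt. Some of these changes call for a new treatment policy, and others do not. The investigator needs to tell the two kinds apart.

Li, Shi, Wu and Fryzlewicz (2022) formalized this question through a hierarchy of hypotheses. The model may be constant (SA1), the Q-functions of all stationary policies may be constant (SA2), the optimal Q-function may be constant (SA3), or the optimal policy may be constant (SA4). Each hypothesis implies the next. They observed that SA4 is difficult to test, since the optimal policy is a nonsmooth and possibly nonunique functional, and they tested SA3 in its place. Their theory requires a unique optimal policy, a margin, contractive dynamics and coverage by the behavior policy. Wang, Shi and Wu (2023) test SA1. A rejection by either test may be caused by a change that has no bearing on any decision.

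Nonsmoothness is only part of the difficulty with SA4. This hypothesis allows a different model in every period, so pooling periods is unsafe. Suppose that action 0 pays $0.6$, while actions 1 and 2 lead to states paying $1$ and $0$, and that the labels of these two states alternate between periods. Action 1 is always optimal. In pooled data from a uniformly randomized trial, both states appear to pay $1/2$, and action 0 appears best. Treating the periods separately also fails, because one cohort acting in parallel cannot find a reward that lies behind many more than $\log N$ correct choices.

We show that SA4 can nevertheless be tested, and we determine at what rate. On the methodological side, the paper contributes the following.

1. We give a test of SA4 whose level holds under arbitrary changes of the model. In finite state spaces it applies to data from any behavior policy.
2. We give a design under which this test is powerful, an estimator of the most recent change in the optimal policy, and a companion algorithm for online learning.

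On the technical side, it contributes the following.

1. We prove that, under our design, the average value of every policy over every window of $n$ periods can be estimated with error $\widetilde O(SAH/N+SH/n)$. No square root appears. The reason is that one observable quantity bounds both the bias and the variance of our estimator, and the design keeps it small for all policies together.
2. We prove that the resulting detection boundary, $SAH/N+LSH/T$, is minimax optimal up to logarithms. Under SA3, Li et al. obtain consistency when either $N$ or $T$ diverges. In our setting, both must be large once the state space and horizon are at least polylogarithmic in size.

Earlier guarantees do not cover this setting. With one subject and adversarial transitions, sublinear regret can require exponentially many episodes in $H$ (Tian et al., 2021). The bounds of Wei and Luo (2021), Jin et al. (2023) and Gerogiannis et al. (2026) grow with the number or size of the model changes. They become trivial when the model changes substantially after every deployment. Lancewicki et al. (2022) study parallel agents, and Jin et al. (2020) study exploration for evaluating all policies, both with a fixed transition kernel. In bandits, regret can be governed by the number of changes of the best arm (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Molitor (2026) constructs confidence sets for the optimal policy in contextual bandits.

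Section 2 sets up the problem, and Section 3 describes the procedures. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Data

There are $N\ge2$ subjects and $T\ge2$ periods. Period $t$ is governed by a Markov decision process (MDP) $M_t$ with $H$ steps, state space $\mathcal S$ and a set $\mathcal A$ of $A$ actions. We omit $t$ from the notation for the data.

At step $h$, subject $i$ is in state $s_{i,h}$ and receives action $a_{i,h}$. The reward and next state $(r_{i,h},s_{i,h+1})$ are drawn from a kernel $P_{t,h}(\cdot\mid s_{i,h},a_{i,h})$, independently across subjects given the past. Rewards are nonnegative. From any state and under any policy, the remaining rewards of the period sum to at most one almost surely.

The model $M_t$ and the initial states are determined before period $t$ begins. They are otherwise arbitrary and may depend on earlier periods. We write $\mathbb E_t$ for expectation conditional on them and on the past. A random initial state can be represented by one extra step.

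### 2.2 Policy

A policy $\pi=(\pi_1,\dots,\pi_H)$ consists of maps from states to actions. Let $V^\pi_{t,h}$ and $Q^\pi_{t,h}$ be its value function and Q-function in $M_t$, and let
$$J_t(\pi)=\frac1N\sum_{i=1}^N V^\pi_{t,1}(s_{i,1}).$$

We fix a finite policy class $\Pi$ and put $J_t^*=\max_{\pi\in\Pi}J_t(\pi)$. A policy is *optimal in period $t$* if it attains $J_t^*$. When there are $S$ states, $\Pi$ may contain all policies, and then $\log|\Pi|=SH\log A$.

An interval $I\subseteq\{1,\dots,T\}$ used as a subscript denotes summation. For example, $J_I(\pi)=\sum_{t\in I}J_t(\pi)$.

### 2.3 The Stationarity Hypothesis

Our null hypothesis is
$$\mathcal H_0:\quad\text{some }\pi\in\Pi\text{ is optimal in every period.}$$
When $\Pi$ contains all policies, SA4 implies $\mathcal H_0$, since SA4 asks for optimality from every state. A valid test of $\mathcal H_0$ is therefore valid under each of SA1–SA4.

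We measure departures from $\mathcal H_0$ by the average gain from changing the policy at most $L$ times:
$$\Delta_L=\frac1T\Big\{\max_{\pi^{(1)},\dots,\pi^{(T)}}\sum_{t=1}^TJ_t(\pi^{(t)})-\max_{\pi\in\Pi}\sum_{t=1}^TJ_t(\pi)\Big\}.$$
The first maximum is over sequences in $\Pi$ with at most $L$ switches. Under $\mathcal H_0$, every $\Delta_L$ is zero. None of our procedures takes $L$ as an input.

## 3 Proposed Test and Change Point Detection

From the data of period $t$ alone, we compute for each policy an estimate $\widehat J_t(\pi)$ and an uncertainty score $U_t(\pi)\in[0,1]$. Algorithm 1 shows how they are used.

> **Algorithm 1: Testing stationarity of the optimal policy.**
>
> **Input:** The class $\Pi$ and a level $\alpha\in(0,1)$. Let $p_1$ be uniform on $\Pi$.
>
> **Step 1.** In period $t$, each subject independently draws a policy from $p_t$ and follows it.
>
> **Step 2.** At the end of the period, compute $\widehat J_t$ and $U_t$. Obtain $p_{t+1}$ from (3.3) with $g_t=U_t$.
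>
> **Step 3.** After period $T$, compute the statistics (3.2).
>
> **Output:** Reject $\mathcal H_0$ if $\mathrm{TS}(1)>0$.

For offline data, the assignment of policies and the updates of $p_t$ are omitted.

### 3.1 Test Statistics

Put $\omega=\log(3T^2|\Pi|/\alpha)$ and define the confidence limits
$$\underline J_I(\pi)=\widehat J_I(\pi)-2U_I(\pi)-\omega,\qquad \overline J_I(\pi)=\widehat J_I(\pi)+2U_I(\pi)+\omega.\tag{3.1}$$
For $1\le u\le T$, let
$$\mathrm{TS}(u)=\min_{\pi\in\Pi}\ \max_{I\subseteq[u,T]}\ \max_{\pi'\in\Pi}\big\{\underline J_I(\pi')-\overline J_I(\pi)\big\}.\tag{3.2}$$
Thus $\mathrm{TS}(u)>0$ means that every policy is significantly beaten on some window within $[u,T]$.

### 3.2 Estimation of Policy Values

**Finite state spaces.** Fix $\pi$. Let $n_h(s)$ count the subjects who are in state $s$ at step $h$ and take action $\pi_h(s)$. Let $\mu_1$ be the empirical distribution of the initial states, and define recursively
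$$w_{i,h}=\frac{\mu_h(s_{i,h})\,\mathbb I\{a_{i,h}=\pi_h(s_{i,h})\}}{n_h(s_{i,h})+1},\qquad \mu_{h+1}(s)=\sum_i w_{i,h}\,\mathbb I\{s_{i,h+1}=s\}.$$
We set
$$\widehat J_t(\pi)=\sum_{h,i}w_{i,h}r_{i,h},\qquad U_t(\pi)=\sum_{h=1}^H v_h,\qquad v_h=\sum_s\frac{\mu_h(s)}{n_h(s)+1}.$$

At each state, the mass is divided into $n_h(s)+1$ equal shares. Each observed transition carries one share, and the last share is lost. The score $U_t(\pi)$ is the total mass lost, so it lies in $[0,1]$.

**General state spaces.** Let $\mathcal F_1,\dots,\mathcal F_H$ be classes of at most $F$ functions from $\mathcal S\times\mathcal A$ to $[0,B]$, where $B\ge1$. Put $\mathcal F_{H+1}=\{0\}$. Let $\varepsilon_0$ be the approximation error in Assumption A2 below, and define
$$\zeta=\frac{27B^2\log(2NH|\Pi|F^2)}{N},$$
$$\mathcal L_h^\pi(f,f')=\frac1N\sum_i\big\{f(s_{i,h},a_{i,h})-r_{i,h}-f'(s_{i,h+1},\pi_{h+1}(s_{i,h+1}))\big\}^2.$$

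Let $\Psi(\pi)$ contain the tuples $f=(f_1,\dots,f_H)$ with $f_h\in\mathcal F_h$ that satisfy
$$\mathcal L_h^\pi(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h^\pi(g,f_{h+1})+2\zeta+2\varepsilon_0^2\quad\text{for all }h.$$
Each tuple predicts the value $\mathrm{val}(f)=N^{-1}\sum_if_1(s_{i,1},\pi_1(s_{i,1}))$. Let $\widehat J_t(\pi)$ be the smallest prediction, truncated to $[0,1]$, and let
$$U_t(\pi)=\min\Big\{1,\ \max_{f,f'\in\Psi(\pi)}|\mathrm{val}(f)-\mathrm{val}(f')|+H\varepsilon_0+\frac2N\Big\}.$$
If $\Psi(\pi)$ is empty, set $\widehat J_t(\pi)=0$ and $U_t(\pi)=1$.

**Remark 1.** The first estimator joins observed transitions into artificial trajectories, as in Fonteneau et al. (2013) and Yin and Wang (2020). Its lost mass plays the role of the unknown state of Brafman and Tennenholtz (2002). The set $\Psi(\pi)$ is the version space of Xie et al. (2021).

### 3.3 Adaptive Design

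Given scores $g_t:\Pi\to\mathbb R$, we use the fixed-share update of Herbster and Warmuth (1998):
$$p_{t+1}(\pi)=\Big(1-\frac1T\Big)\frac{p_t(\pi)e^{g_t(\pi)}}{Z_t}+\frac1{T|\Pi|},\qquad Z_t=\sum_\pi p_t(\pi)e^{g_t(\pi)}.\tag{3.3}$$

With $g_t=U_t$, poorly evaluated policies gain weight. Whatever $M_t$ may be, the cohort evaluates a typical draw from $p_t$ well, so the normalizer $Z_t$ is close to one on average. Since a weight cannot exceed one, no policy can be poorly evaluated very often. This argument uses no relation between the models of different periods.

### 3.4 Change Point Detection and Online Learning

Let $T^*$ be the smallest $u$ such that one policy is optimal throughout $[u,T]$. Following the backward search of Li et al. (2022), we estimate it by
$$\widehat T=\min\{u:\mathrm{TS}(u)\le0\}.$$
This set contains $T$, as one sees by choosing in (3.2) a policy that maximizes $\underline J_{\{T\}}$. We recommend a policy $\widehat\pi$ that attains the minimum in $\mathrm{TS}(\widehat T)$.

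When the aim is to collect reward, we run Steps 1 and 2 with the optimistic score
$$g_t=\eta(\widehat J_t+2U_t),\qquad 0<\eta\le\tfrac12,\tag{3.4}$$
in the spirit of Auer et al. (2002). The regret $\mathrm{Reg}$ of a learner is the expectation of $T^{-1}\sum_tJ_t^*$ minus its expected reward per subject and period.

## 4 Consistency and Optimality of the Test

We work under either of two assumptions. Let $d^\pi_{t,h}$ be the law of the state-action pair at step $h$ under $\pi$ in $M_t$, started from the initial state of a uniformly chosen subject. Write
$$(\mathcal B^\pi_{t,h}f)(s,a)=\mathbb E\{r+f(s',\pi_{h+1}(s'))\},\qquad (r,s')\sim P_{t,h}(\cdot\mid s,a).$$

**A1 (Finite states).** The state space has $S$ elements, and the first estimator is used.

**A2 (General states).** The second estimator is used, and the following hold for all $t$ and $h$.

(i) *Completeness.* For every $\pi\in\Pi$ and $f\in\mathcal F_{h+1}$, some member of $\mathcal F_h$ is within $\varepsilon_0$ of $\mathcal B^\pi_{t,h}f$ in the supremum norm.

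(ii) *Coverability.* There is a measure $\nu_{t,h}$ of total mass at most $\kappa$ such that $d^\pi_{t,h}\le\nu_{t,h}$ for all $\pi\in\Pi$.

Define
$$\delta=\frac{10\,SAH\log N}{N}\quad\text{under A1},\qquad\qquad \delta=10H\sqrt{\kappa(\zeta+\varepsilon_0^2)}\quad\text{under A2}.$$

**Remark 2.** Condition A2(ii) is due to Xie et al. (2023). It does not involve the behavior policy, and the measures $\nu_{t,h}$ need not be known. It holds on $[0,1]^d$ whenever the transition densities are bounded. Suppose also that the mean rewards and the densities are uniformly $\beta$-Hölder in the current state. Taking each $\mathcal F_h$ to be a net of a Hölder ball then gives $\delta=O(N^{-\beta/(2\beta+d)}+\sqrt{\log(N|\Pi|)/N})$ for fixed $H$ and $A$.

### 4.1 Size of the Test

**Theorem 4.1 (Size).** *Suppose A1 holds and actions are chosen by any rule based on past observations. Alternatively, suppose A2(i) holds and the trajectories within each period are conditionally independent. Then, with probability at least $1-\alpha$,*
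$$\underline J_I(\pi)\le J_I(\pi)\le\overline J_I(\pi)\quad\text{for all intervals }I\text{ and all }\pi\in\Pi.\tag{4.1}$$
*In particular, the probability of rejecting a true $\mathcal H_0$ is at most $\alpha$.*

**Remark 3.** The theorem covers the discounted setting of Li et al. (2022), where subjects are never reset and the model may change at every time step. Take rewards in $[0,1]$, cut the trajectories into periods of length $H$, and multiply the reward at step $h$ by $(1-\gamma)\gamma^{h-1}$. A stationary policy that is optimal for the discounted problem satisfies $J_t(\pi)\ge J_t^*-\gamma^H$. If it belongs to $\Pi$, rejecting when $\mathrm{TS}(1)>T\gamma^H$ therefore has level $\alpha$.

### 4.2 Power of the Test

The next theorem is our main result.

**Theorem 4.2 (Uniform evaluation and power).** *Suppose A1 or A2 holds and the data are collected by Algorithm 1. With probability at least $1-\alpha$, the following statements hold together.*

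*(a) For every interval $I$ and every $\pi\in\Pi$,*
$$\frac{|\widehat J_I(\pi)-J_I(\pi)|}{|I|}\le\frac{2U_I(\pi)+\omega}{|I|}\le4\delta+\frac{5\omega}{|I|}.$$

*(b) The test rejects if, for some $L$,*
$$\Delta_L>16\delta+\frac{20(L+1)\omega}{T}.$$

*(c) We have $\widehat T\le T^*$. For every interval $I\subseteq[\widehat T,T]$,*
$$\max_{\pi\in\Pi}J_I(\pi)-J_I(\widehat\pi)\le16|I|\delta+20\omega.$$

Under A1, with all policies allowed and $L\ge1$, the threshold in (b) is
$$\widetilde O\Big(\frac{SAH}{N}+\frac{LSH}{T}\Big).\tag{4.2}$$

Part (c) shows that the average regret of $\widehat\pi$ since the last change is at most $16\delta+20\omega/(T-T^*+1)$. It also locates that change. Consider the windows $[T^*-n,T^*-1]$ and $[T^*,T^*+n-1]$. Suppose that every policy loses more than $n\Delta$, relative to the best fixed policy, on at least one of them. If $\Delta\ge32\delta$ and $n\ge40\omega/\Delta$, then $T^*-n<\widehat T\le T^*$.

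### 4.3 Regret of the Online Procedure

**Theorem 4.3 (Regret).** *Suppose A1 or A2 holds and the score (3.4) is used. For every nonrandom sequence $\pi^{(1)},\dots,\pi^{(T)}$ in $\Pi$ with at most $L$ switches,*
$$\Big(1-\frac\eta2\Big)\mathrm{Reg}\le\frac1T\sum_t\mathbb E\{J_t^*-J_t(\pi^{(t)})\}+54\delta+\frac{(L+1)\log(eT|\Pi|)}{\eta T}.$$
*If each $\pi^{(t)}$ is optimal in its period, the choice $\eta=1/2$ gives*
$$\mathrm{Reg}\le72\delta+\frac{3(L+1)\log(eT|\Pi|)}{T}.$$

### 4.4 Minimax Lower Bounds

In this subsection there are $S$ states and $A\ge2$ actions, $\Pi$ contains all policies, and $1\le L<T$. Model sequences are nonrandom. Designs and learners may coordinate the subjects using everything observed so far, even within a period.

Call $\rho$ *unattainable* if both of the following hold.

- No design and test have type-I error at most $1/3$ throughout $\mathcal H_0$ and type-II error at most $1/3$ throughout $\{\Delta_L\ge\rho\}$.
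- Every learner has $\mathrm{Reg}\ge\rho$ on some model sequence that admits optimal policies with at most $L$ switches.

**Theorem 4.4 (Lower bounds).** *Let $\ell=\log(NT)$. There are absolute constants $c,C>0$ with the following properties.*

*(a) If $S\ge C\ell$ and $H\ge C\ell^2$, then*
$$\rho=\frac{c}{\ell^3}\min\Big\{1,\frac{SAH}{N}+\frac{LSH}{T}\Big\}$$
*is unattainable.*

*(b) Let $\Gamma=\exp\{C\sqrt\ell\log(2\ell)\}=(NT)^{o(1)}$. If $S\ge\Gamma$ and $H\ge C\ell$, then*
$$\rho=\frac1\Gamma\min\Big\{1,\frac{SH}{N}+\frac{LSH}{T}\Big\}$$
*is unattainable even if optimal policies are required to be optimal from every state and step, as in SA4.*

Part (a) shows that (4.2) is the minimax rate for both testing and learning, up to logarithms. Part (b) shows that, for a bounded number of actions, restricting the null from $\mathcal H_0$ to SA4 can improve the rate by at most a subpolynomial factor.

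## 5 Discussion

A cohort of polynomial size allows the optimal policy to be monitored and tracked without any stationarity of the model or of its Q-functions. The results have three main limitations.

First, the procedures enumerate $\Pi$. This is feasible for small classes of treatment rules but takes exponential time for the class of all policies. Competing with the best fixed policy under adversarial transitions is computationally hard even with full information (Abbasi-Yadkori et al., 2013).

Second, the level guarantee holds for offline data, whereas the power guarantee uses our design. With offline data, power depends on the scores $U_I(\pi)$, which the analyst can inspect.

Third, the rate under A2 is not shown to be optimal, and part (b) of Theorem 4.4 leaves open the dependence on $A$ under SA4.

## Appendix: Proofs

The upper bounds rest on two lemmas. Write $D_t=\widehat J_t-J_t$.

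**Lemma A.1.** *(i) Under the conditions of Theorem 4.1, for every $\pi\in\Pi$ and either sign,*
$$\mathbb E_t\exp\{\pm D_t(\pi)-2U_t(\pi)\}\le1.$$
*(ii) Suppose A1 or A2 holds, and the subjects draw their policies independently from a distribution $p_t$ determined by the past. Then*
$$\sum_\pi p_t(\pi)\,\mathbb E_tU_t(\pi)\le\delta.$$

**Lemma A.2.** *Under (3.3), for every interval $I$ and every $\pi\in\Pi$,*
$$g_I(\pi)\le\sum_{t\in I}\log Z_t+\log(eT|\Pi|).$$

### A.1 Proof of Theorems 4.1 and 4.2

**Step 1: Coverage.** Successive conditioning in Lemma A.1(i) gives $\mathbb E\exp\{\pm D_I(\pi)-2U_I(\pi)\}\le1$. There are at most $T^2$ intervals. By Markov's inequality and a union bound, (4.1) fails with probability at most $2T^2|\Pi|e^{-\omega}=2\alpha/3$.

Suppose (4.1) holds and $\pi$ is optimal throughout $[u,T]$. For every $I\subseteq[u,T]$ and $\pi'\in\Pi$,
$$\underline J_I(\pi')\le J_I(\pi')\le J_I(\pi)\le\overline J_I(\pi).$$
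Hence $\mathrm{TS}(u)\le0$. Taking $u=1$ proves Theorem 4.1, and taking $u=T^*$ gives $\widehat T\le T^*$.

**Step 2: Width.** In Algorithm 1 we have $g_t=U_t\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, Lemma A.1(ii) gives $\mathbb E_tZ_t\le e^{2\delta}$. Therefore $\mathbb E\prod_{t\in I}Z_t\le e^{2|I|\delta}$. Outside an event of probability $T^2e^{-\omega}\le\alpha/3$,
$$\sum_{t\in I}\log Z_t\le2|I|\delta+\omega\quad\text{for all }I.$$
As $\log(eT|\Pi|)\le\omega$, Lemma A.2 yields $U_I(\pi)\le2|I|\delta+2\omega$ for all $I$ and $\pi$. Together with (4.1), this proves (a).

**Step 3: Power and detection.** By (a), for all $I$, $\pi$ and $\pi'$,
$$\underline J_I(\pi')-\overline J_I(\pi)\ge J_I(\pi')-J_I(\pi)-16|I|\delta-20\omega.\tag{A.1}$$

Fix $\pi$, and take a sequence that attains the first maximum in $\Delta_L$. Sum (A.1) over its at most $L+1$ segments, using on each segment its policy as $\pi'$. The right-hand sides add up to at least
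$$T\Delta_L-16T\delta-20(L+1)\omega.$$
This is positive under the condition in (b), so the left-hand side is positive on some segment. Since $\pi$ was arbitrary, $\mathrm{TS}(1)>0$.

For (c), take $\pi=\widehat\pi$ and $I\subseteq[\widehat T,T]$. The left-hand side of (A.1) is then nonpositive for every $\pi'$. ∎

### A.2 Proof of Theorem 4.3

Fix $t$ and $\pi$, and write $D=D_t(\pi)$ and $U=U_t(\pi)$. The weighted arithmetic–geometric mean inequality gives
$$e^{\eta(D+2U)}\le\eta e^{D-2U}+(1-\eta)e^{4\eta U/(1-\eta)}.$$
The last exponent lies in $[0,4]$, where $e^x\le1+13.5x$. By Lemma A.1(i),
$$\mathbb E_te^{\eta(D+2U)}\le1+54\eta\,\mathbb E_tU.$$

Let $\rho_t(\pi)=J_t^*-J_t(\pi)\in[0,1]$ and $\bar\rho_t=\sum_\pi p_t(\pi)\rho_t(\pi)$. For $x\in[0,1]$ we have $e^{-\eta x}\le1-\eta(1-\eta/2)x$. Lemma A.1(ii) then gives
$$e^{-\eta J_t^*}\,\mathbb E_tZ_t\le\sum_\pi p_t(\pi)e^{-\eta\rho_t(\pi)}\{1+54\eta\,\mathbb E_tU_t(\pi)\}\le1-\eta\Big(1-\frac\eta2\Big)\bar\rho_t+54\eta\delta.$$
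By Jensen's inequality,
$$\mathbb E_t\log Z_t\le\eta J_t^*-\eta\Big(1-\frac\eta2\Big)\bar\rho_t+54\eta\delta.$$

Applying Jensen's inequality to Lemma A.1(i) with the negative sign gives $\mathbb E_tg_t(\pi)\ge\eta J_t(\pi)$. Now apply Lemma A.2 on each segment of the comparison sequence, sum, and take expectations:
$$\eta\Big(1-\frac\eta2\Big)\sum_t\mathbb E\bar\rho_t\le\eta\sum_t\mathbb E\rho_t(\pi^{(t)})+54\eta T\delta+(L+1)\log(eT|\Pi|).$$
The result follows because $\mathrm{Reg}=T^{-1}\sum_t\mathbb E\bar\rho_t$. ∎

### A.3 Proof of Lemmas A.1 and A.2

For Lemma A.1 we condition on the past and drop the index $t$.

**Part (i) under A1.** Fix $\pi$ and define
$$e_{i,h}=r_{i,h}+V^\pi_{h+1}(s_{i,h+1})-Q_h^\pi(s_{i,h},a_{i,h}),$$
with $V^\pi_{H+1}=0$. By the definition of the weights,
$$\sum_iw_{i,h}Q^\pi_h(s_{i,h},a_{i,h})=\sum_s\mu_h(s)V_h^\pi(s)-b_h,\qquad b_h=\sum_s\frac{\mu_h(s)V^\pi_h(s)}{n_h(s)+1}\in[0,v_h].$$
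Also, $\sum_iw_{i,h}V^\pi_{h+1}(s_{i,h+1})=\sum_s\mu_{h+1}(s)V^\pi_{h+1}(s)$. Summing over $h$, the value terms telescope:
$$X:=\sum_{h,i}w_{i,h}e_{i,h}=D(\pi)+\sum_hb_h.$$
Thus $|D(\pi)-X|\le U(\pi)$.

The lost mass also controls the variance. Since $\mu_h(s)\le1$,
$$\sum_iw_{i,h}^2=\sum_s\frac{\mu_h(s)^2\,n_h(s)}{(n_h(s)+1)^2}\le v_h.$$

Condition on everything up to and including the actions at step $h$. The weights $w_{i,h}$ and the quantity $v_h$ are then fixed. The errors $e_{i,h}$ are independent and centered. Each lies in an interval of length one, because $r_{i,h}+V^\pi_{h+1}(s_{i,h+1})\in[0,1]$. By Hoeffding's lemma, $\exp(\pm\sum_iw_{i,h}e_{i,h}-v_h/8)$ has conditional mean at most one.

Iterating over $h$ gives $\mathbb E\exp\{\pm X-U(\pi)/8\}\le1$. Since $\pm D(\pi)-2U(\pi)\le\pm X-U(\pi)$, part (i) follows.

**Part (ii) under A1.** The same conditioning shows that
$$\mathbb E\mu_{h+1}(s')\le\sum_s\mathbb E\mu_h(s)\,P_h(s'\mid s,\pi_h(s)).$$
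By induction, $\mathbb E\mu_h(s)\le d^\pi_h(s,\pi_h(s))$.

Put $\bar d_h=\sum_\pi p(\pi)d_h^\pi$. The number of subjects at a state-action pair $x$ at step $h$ is a sum of independent Bernoulli variables with mean $N\bar d_h(x)$. Let $\mathcal E$ be the event that some such count with mean at least $8\log N$ falls below half its mean. Chernoff's bound gives $\mathbb P(\mathcal E)\le SAH/N$.

Outside $\mathcal E$, every pair $x=(s,\pi_h(s))$ with $\bar d_h(x)>0$ satisfies
$$\frac1{n_h(s)+1}\le\frac{8\log N}{N\bar d_h(x)}.$$
For means below $8\log N$, this holds because the right-hand side exceeds one. If $p(\pi)>0$, pairs with $\bar d_h(x)=0$ carry no mass almost surely. Using $U\le1$ on $\mathcal E$, we obtain
$$\sum_\pi p(\pi)\,\mathbb EU(\pi)\le\frac{SAH}N+\frac{8\log N}N\sum_h\sum_{x:\bar d_h(x)>0}\frac{\sum_\pi p(\pi)d^\pi_h(x)}{\bar d_h(x)}\le\frac{SAH(1+8\log N)}N\le\delta.$$

**Part (i) under A2.** Let $\|\cdot\|_h$ be the $L^2$ norm under the law of the observed state-action pair at step $h$, averaged over subjects. Fix $h$, $\pi$, $g\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, and put $g^*=\mathcal B_h^\pi f'$.

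The excess loss $\mathcal R(g)=\mathcal L_h^\pi(g,f')-\mathcal L_h^\pi(g^*,f')$ is an average of $N$ independent terms, and its mean is $\|g-g^*\|_h^2$. The terms are bounded by $8B^2$, and their average second moment is at most $16B^2\|g-g^*\|_h^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
$$\tfrac12\|g-g^*\|_h^2-\zeta\le\mathcal R(g)\le\tfrac32\|g-g^*\|_h^2+\zeta\quad\text{for all }h,\pi,g,f'.\tag{A.2}$$
On this event, completeness gives $-\zeta\le\min_g\mathcal R(g)\le\frac32\varepsilon_0^2+\zeta$.

Working backwards in $h$, choose $f_h^\circ\in\mathcal F_h$ within $\varepsilon_0$ of $\mathcal B_h^\pi f^\circ_{h+1}$. Then $|\mathrm{val}(f^\circ)-J(\pi)|\le H\varepsilon_0$, and (A.2) implies $f^\circ\in\Psi(\pi)$. Hence $|D(\pi)|\le U(\pi)$ on the event (A.2).

We always have $|D(\pi)|\le1$ and $U(\pi)\ge2/N$. Therefore
$$\mathbb E\exp\{|D(\pi)|-2U(\pi)\}\le e^{-2/N}\Big(1+\frac{e-1}N\Big)\le1.$$

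**Part (ii) under A2.** Now $\|\cdot\|_h$ is the norm of $L^2(\bar d_h)$. On the event (A.2), every $f\in\Psi(\pi)$ satisfies
$$\|f_h-\mathcal B_h^\pi f_{h+1}\|_h^2\le8(\zeta+\varepsilon_0^2).$$
Telescoping along a trajectory of $\pi$ gives
$$\mathrm{val}(f)-J(\pi)=\sum_h\mathbb E_{d_h^\pi}(f_h-\mathcal B_h^\pi f_{h+1}).$$

Identify $d_h^\pi$ with its density relative to $\nu_h$, which is at most one. For $p(\pi)>0$, the Cauchy–Schwarz inequality yields
$$|\mathrm{val}(f)-J(\pi)|\le\sqrt{8(\zeta+\varepsilon_0^2)}\,\sum_h\chi_h(\pi),\qquad\chi_h(\pi)^2=\int_{\bar d_h>0}\frac{(d_h^\pi)^2}{\bar d_h}\,d\nu_h.$$
Since $(d_h^\pi)^2\le d_h^\pi$, we have $\sum_\pi p(\pi)\chi_h(\pi)^2\le\kappa$. It follows that
$$\sum_\pi p(\pi)\,\mathbb EU(\pi)\le2H\sqrt{8\kappa(\zeta+\varepsilon_0^2)}+H\varepsilon_0+\frac3N\le\delta.$$
This completes the proof of Lemma A.1. ∎

**Proof of Lemma A.2.** Let $I=[u,v]$. By (3.3),
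$$1\ge\frac{p_v(\pi)e^{g_v(\pi)}}{Z_v}\ge p_u(\pi)\Big(1-\frac1T\Big)^{v-u}\prod_{t\in I}\frac{e^{g_t(\pi)}}{Z_t}.$$
Use $p_u(\pi)\ge1/(T|\Pi|)$ and $(1-1/T)^{T-1}\ge1/e$, and take logarithms. ∎

### A.4 Proof of Theorem 4.4

We use three constructions. The first gives the term $LSH/T$ in both parts. The second and third give the terms involving $N$ in (a) and (b). The idea of hiding a fixed action sequence behind freshly randomized transitions comes from the single-subject bound of Tian et al. (2021). Here the sequence must stay hidden when subjects compare their trajectories.

Put
$$m=\lceil2\log_2(NT)\rceil+10,\qquad\xi=NT\,2^{-m}\le\frac1{1000NT}.$$
The symbol $\gtrsim$ hides absolute constants, and $\mathrm{TV}$ denotes total variation distance.

All subjects start in a waiting state. Independently of their actions, they are routed into at most one small sub-MDP, called a *block*, and afterwards into an absorbing state. Rewards are paid only at the ends of blocks. There is room for $\lfloor(S-2)/W\rfloor\lfloor H/(n+2)\rfloor$ blocks of width $W$ and depth $n$, placed side by side and one after another. When a construction uses fewer than $A$ actions, the other actions duplicate one of them.

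For testing, it suffices to give two priors. One is supported on the null, the other gives probability at least $0.98$ to $\{\Delta_L\ge\rho\}$, and the two laws of the data are within $0.1$ in total variation. A test with both errors at most $1/3$ would separate these laws by more than $0.3$. For learning, it suffices to bound the regret averaged over a prior.

**Step 1: The term $LSH/T$.** A block is a combination lock with a password in $\{0,1\}^m$. The correct action advances the subject by one position, and a wrong action leads to absorption. Completing the password pays one. There is room for $G\gtrsim SH/\ell$ locks.

Let $g=\min\{G,\lfloor T/(L+1)\rfloor\}$, and form $L+1$ consecutive segments of $g$ periods. In the $k$th period of each segment, all subjects are sent to lock $k$, which has a fresh uniform password. Any remaining periods have no rewards. Within a segment, the policy that plays that segment's passwords is optimal from every state.

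Each action is chosen before anything about the corresponding password bit is revealed. A given subject therefore completes a given password with probability $2^{-m}$, and the average regret is at least $(L+1)g/(2T)$.

Deleting all rewards gives a prior supported on SA4, and it changes the law of the data by at most $\xi$. With probability at least $1-T^22^{-m}\ge0.99$, all passwords are distinct. A fixed policy then opens each lock in at most one period, so $\Delta_L\ge Lg/T$. Both the regret and the separation are thus
$$\gtrsim\min\Big\{1,\frac{LSH}{\ell T}\Big\}.\tag{A.3}$$

**Step 2: The term $SAH/N$.** Let $C_1$ be a large absolute constant. If $T<C_1\ell^2$, then (A.3) already proves (a), so assume $T\ge C_1\ell^2$. We may also assume $A\le N$, since replacing a larger $A$ by $N$ does not change $\rho$.

*Construction.* Let $b$ be the least positive integer such that $q:=A^b\ge4m$. Call a string of $b$ actions a *symbol*, and identify the symbols with $\mathbb Z_q$.

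A block has $m$ stages, and a subject plays one symbol in each. The state stores the unfinished part of the current symbol and one bit, initially zero. The width is at most $8m$ and the depth is $mb$. Playing symbol $\sigma$ at stage $k$ adds $x_k(\sigma)$ to the bit modulo two. The $x_k(\sigma)$ are independent fair bits, redrawn for each block and period. The subject earns one if its final bit equals the block's target.

Under the reference law $\mathbb P_0$, each target is an independent fair bit. Under $\mathbb P_y$, for a password $y\in\mathbb Z_q^m$, the target is $\sum_kx_k(y_k)$ modulo two. Playing $y$ is then optimal in every period, so $\mathcal H_0$ holds.

Use as many blocks as fit, up to $N$, and call their number $G$. Each subject independently enters any given block with probability $\theta=\min\{1/G,q/(8N)\}$. Then
$$G\theta\ge\frac1N,\qquad G\theta\gtrsim\min\Big\{1,\frac{SAH}{\ell^3N}\Big\}.$$

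*The password is hidden.* Let $\mathcal E_y$ be the event that, in some block and period, the symbol $y_k$ is played by somebody at every stage $k$. Outside $\mathcal E_y$, each target contains a term $x_k(y_k)$ that is never observed. The target is then a fair bit independent of the observed transitions. Thus $\mathbb P_y$ and $\mathbb P_0$ give the same probability to each data set outside $\mathcal E_y$, and
$$\mathrm{TV}(\mathbb P_y,\mathbb P_0)\le\mathbb P_0(\mathcal E_y).$$

A block receives more than $q/2$ subjects with probability at most $(e/4)^{q/2}\le2^{-m}$. Otherwise, at most half of the symbols are played at each stage. A uniform $y$, independent of the data, is then covered at all stages with probability at most $2^{-m}$. Averaging over $y$ and using $G\le N$ gives
$$\mathbb E_y\mathrm{TV}(\mathbb P_y,\mathbb P_0)\le2\xi.$$

*Regret.* Under $\mathbb P_0$, the mean reward of any learner is $G\theta/2$. Under $\mathbb P_y$, the optimal value is $G\theta$. The average regret is therefore at least $G\theta/2-2\xi\ge G\theta/4$.

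*Testing.* The null prior uses a uniform $y$ throughout. The alternative prior uses $y$ in the first $\lfloor T/2\rfloor$ periods and $y'=y+(1,\dots,1)$ afterwards. By the preceding argument, the two laws of the data are within $2\xi$ and $4\xi$ of $\mathbb P_0$.

Fix $y$, a block and a policy. The policy's successes in different periods are independent. Each has probability $\frac12+\frac12\mathbb P(\text{the policy plays the current password})$. The probabilities of playing $y$ and $y'$ sum to at most one, so the expected number of successes is at most $T/2+\lceil T/2\rceil/2\le5T/6$.

A policy can behave in at most $q^{2m}$ ways in a block. By Hoeffding's inequality, no policy succeeds more than $11T/12$ times in any block, except with probability $Nq^{2m}e^{-T/72}$. This is at most $0.01$ for large $C_1$, because $q\le4mN$.

Switching from $y$ to $y'$ always succeeds, so $\Delta_L\ge G\theta/12$ on this event. Together with (A.3), this proves (a).

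**Step 3: The term $SH/N$ under SA4.** Put
$$j=\lceil\sqrt m\rceil,\qquad W=\lceil4m^22^{m/j}\rceil,\qquad\varepsilon=(9m)^{-j-1}.$$
Both $W$ and $1/\varepsilon$ are at most $\exp\{O(\sqrt\ell\log(2\ell))\}$. If $T<C_1\ell/\varepsilon$, then (A.3) proves (b) for large $C$. Assume therefore that $T\ge C_1\ell/\varepsilon$.

*Reference law.* A block has width $W$, depth $m$, two actions and a fixed entrance state. Transitions are deterministic, so each state-action pair is an edge. Under $\mathbb P_0$, all edges have independent uniform endpoints in the next layer, redrawn for each block and period, and there are no rewards. SA4 holds trivially.

Use as many blocks as fit, up to $N$, so that their number satisfies $G\gtrsim\min\{N,SH/(Wm)\}$. Each subject independently enters any given block with probability $1/N$.

Fix a password $y\in\{0,1\}^m$, and let $z$ be the path that it traces in a block. There are $M=(2W-1)m$ edges not on this path. Call such an edge *merging* if it ends on the path. Under $\mathbb P_0$, the merging indicators are independent Bernoulli$(1/W)$ variables given $z$. Their sum $Y$ has law $\mu=\mathrm{Bin}(M,1/W)$.

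*Moment matching.* We change the law of $Y$ so that it has a sizable atom at zero but keeps its first $j$ moments, a device familiar from Lepski et al. (1999).

The distribution $\mu$ has a mode $k_0\in[m,2m]$. Markov's inequality gives $\mathbb P(Y<4m)\ge1/2$, so $\mu(k_0)\ge1/(8m)$. For $k<3m$,
$$\frac{\mu(k+1)}{\mu(k)}=\frac{M-k}{(k+1)(W-1)}\ge\frac13.$$
Hence $\mu(k_0+i)\ge3^{-j}/(8m)$ for $0\le i\le j$.

Lagrange interpolation gives coefficients $c_0,\dots,c_j$ with $|c_i|\le(3m)^j$ such that $f(0)=\sum_ic_if(k_0+i)$ for every polynomial $f$ of degree at most $j$. Define
$$\widetilde\mu(k)=\mu(k)+\varepsilon\Big(\mathbb I\{k=0\}-\sum_{i=0}^jc_i\,\mathbb I\{k=k_0+i\}\Big).$$
Since $\varepsilon|c_i|\le\mu(k_0+i)$ and $\sum_ic_i=1$, this is a probability distribution. It has the same first $j$ moments as $\mu$, and $\widetilde\mu(0)\ge\varepsilon$.

Under $\mathbb P_y$, draw $Y$ from $\widetilde\mu$ and keep the conditional law of the edges given $Y$. If $Y=0$, call the block *open* and pay one at the end of $z$. Otherwise pay nothing. In an open block, the reward cannot be reached from any state off the path. Playing $y$ is therefore optimal from every state in every period, and SA4 holds.

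*The transitions hide the password.* Consider an observer who knows $y$ and $z$ and adaptively inspects $n=m^2$ edges off the path. The merging indicators are exchangeable under both laws, so the observed indicators are distributed as $n$ fixed ones. Given the indicators, the endpoints have the same distribution under both laws.

The probability that $r$ specified edges all merge is $\mathbb E(Y)_r/(M)_r$, where $(\cdot)_r$ is the falling factorial. This probability is the same under both laws when $r\le j$. When $r>j$, the two values differ by at most
$$\varepsilon\sum_i|c_i|\Big(\frac{3m}M\Big)^r\le\Big(\frac2W\Big)^r.$$
Expand the probability of each pattern of indicators by inclusion–exclusion. The total variation distance between the observer's two laws is then at most
$$\sum_{r>j}\binom nr2^r\Big(\frac2W\Big)^r\le\sum_{r>j}\frac{(4n/W)^r}{r!}\le\Big(\frac{4n}W\Big)^j\le2^{-m}.$$

The probability that some block receives more than $m$ subjects in some period is at most $TG/(m+1)!\le\xi$. Stop the experiment if this happens. At most $m^2$ edges of each block are then inspected in each period. Given $y$, the blocks of all periods are independent, so we may replace their laws one at a time. It follows that $\mathbb P_y$, with its rewards deleted, is within $2\xi$ of $\mathbb P_0$.

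A reward is seen only if some subject plays the entire password. For uniform $y$, this has probability at most $\xi$ under $\mathbb P_0$, and hence at most $3\xi$ under $\mathbb P_y$. Consequently,
$$\mathbb E_y\mathrm{TV}(\mathbb P_y,\mathbb P_0)\le5\xi.$$

*Regret and testing.* The expected optimal value is at least $\varepsilon G/N$, while the learner's mean reward is at most $3\xi$. Since $T\ge1/\varepsilon$, the average regret is at least $\varepsilon G/(2N)$.

For testing, take $\mathbb P_0$ as the null. Under the alternative, use a uniform $y$ in the first $\lfloor T/2\rfloor$ periods and its bitwise complement afterwards. The bound $5\xi$ is unchanged.

By Chernoff's bound, every block is open at least $\varepsilon T/6$ times in each half, except with probability $2Ne^{-\varepsilon T/24}\le0.01$. The action of a fixed policy at the entrance of a block disagrees with one of the two passwords. That policy earns nothing from the block during the corresponding half, whereas switching passwords collects every reward. Thus
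$$\Delta_L\ge\frac{\varepsilon G}{6N}\gtrsim\frac{\varepsilon}{Wm}\min\Big\{1,\frac{SH}N\Big\}.$$
Together with (A.3), this proves (b) for a sufficiently large $C$. ∎
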